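# MINIMAX CONFIDENCE BANDS OF DYNAMIC RANK

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how narrow a confidence band for the rank of one item can be in the dynamic Bradley-Terry model, with $n$ opponents and $T$ comparisons at equally spaced times. The log-scores have known Hölder smoothness $\beta>1$. Coverage is required over the whole smoothness class, and width is measured under a margin condition with known exponent $\gamma\in(0,1]$. For three classes of comparison schedules we prove large-sample upper and lower bounds that agree up to constants. For evenly spread scores ($\gamma=1$), the optimal width has order $1+n(\log N/N)^{\beta/(2\beta+1)}$, with $N=T/n$, if the comparisons are balanced across items. It has order $1+n(\log T/T)^{\beta/(3\beta+1)}$ for the best schedule drawn in advance, and order $1+n(\log T/T)^{1/3}$ for the best sequential schedule. The last rate cannot be improved even if every log-score is linear in time. For $K$ between $n/4$ and $3n/4$, the same rates give the detection boundary of the top-$K$ test in rank units, up to logarithms.

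*Key words and phrases:* Bradley-Terry model, Confidence band, Dynamic ranking, Minimax lower bound, Multilevel sampling, Sequential design.

## 1. Introduction

Players, products and computer programs are often ranked from pairwise comparisons, and their abilities change while the comparisons are being collected. The dynamic version of the Bradley-Terry (BT) model (Bradley and Terry, 1952) gives each item a smooth score function. Estimators of these functions are studied by Bong et al. (2020), Karlé and Tyagi (2023) and Tian et al. (2024). Inference for static ranks is developed by Liu et al. (2023), Mogstad et al. (2023) and Fan et al. (2024).

Lu et al. (in press) connect these two lines of work. They construct a confidence band for the rank trajectory of a given item, and a test of whether the item stays among the top $K$. Both rest on simultaneous bounds for all score differences. The authors point out that such bounds are conservative and propose a signed statistic to tighten them. This raises the question of how much narrower any valid band can be.

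We answer this question up to constants. The answer depends on how the comparisons are scheduled. Consider one target item, $n$ opponents and $T$ comparisons, and put $N=T/n$. Suppose that the log-scores have smoothness $\beta>1$, and that at each time $O(1+nx^\gamma)$ opponents lie within distance $x$ of the target, where $0<\gamma\le1$. Table 1 gives the minimax widths.

Table 1: Order of the minimax width, for large $N$ in the first row and large $T$ in the others.

| Schedule | Width |
|---|---|
| Balanced across items | $1+n(\log N/N)^{\gamma/(2+1/\beta)}$ |
| Preassigned, possibly random and unbalanced | $1+n(\log T/T)^{\gamma/(2+\gamma+1/\beta)}$ |
| Sequential | $1+n(\log T/T)^{\gamma/(2+\gamma+(1-\gamma)/\beta)}$ |

The lower bound in the first row applies to the design of Lu et al. (in press), and so limits every refinement of their statistic. It reflects the classical uniform rate of Stone (1982). The other two rows are our main results. They show that the fraction of the ranking covered by the band can be made small at a cost that does not grow with $n$, and they identify that cost. For example, take $\beta=3$, $\gamma=1$ and $T=n^2$. Apart from logarithms, the three widths are $n^{4/7}$, $n^{2/5}$ and $n^{1/3}$. To our knowledge, no lower bound for a band of dynamic rank was previously available, and the last two rates were not attained by any method.

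The closest techniques come from static problems. Estimating the fraction of noisy means above a threshold is a basic task in nested simulation (Gordy and Juneja, 2010; Broadie et al., 2011). Giles and Haji-Ali (2019) combine multilevel and adaptive sampling for it. Under a bounded density condition, they reach error $T^{-1/2}$ up to logarithms. Wang et al. (2022) and Nguyen (2026) compare preassigned and adaptive sampling for related functionals. We borrow the multilevel idea from this literature, and the elimination of clearly separated items from Even-Dar et al. (2006). Our lower bound shows that the static rate is lost once the scores move, even at constant speed.

Sequential methods for static rankings include Heckel et al. (2019) and Kuang and Xia (2026). Anagnostopoulos et al. (2011) and Alpay and Sarioglu (2026) maintain an order that drifts by random swaps, a model without smooth scores.

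Section 2 sets out the model and the schedules. Section 3 constructs the bands. Section 4 gives the lower bounds and treats the top-$K$ test, and Section 5 concludes. All proofs are in the supplementary material that follows Section 5.

## 2. Dynamic BT Model and Comparison Schedules

The items are $0,1,\ldots,n$, and item $0$ is the target. Item $j$ has a positive score $\pi_j(t)$, $t\in[0,1]$. Only ratios of scores matter, so we work with $f_j=\log(\pi_j/\pi_0)$ and write $f=(f_1,\ldots,f_n)$ and $[n]=\{1,\ldots,n\}$. Allowing for ties, the rank of the target lies between
$$
\underline r(t)=1+\#\{j\in[n]:f_j(t)>0\}\quad\text{and}\quad \bar r(t)=1+\#\{j\in[n]:f_j(t)\ge0\}.
$$

At step $s\in[T]$, which takes place at time $t_s=s/T$, one pair $(i_s,j_s)$ may be compared. The outcome is $Z_s=1$ if $j_s$ wins and $Z_s=-1$ otherwise. Given the pair and the past, $j_s$ wins with probability $\pi_{j_s}(t_s)/\{\pi_{i_s}(t_s)+\pi_{j_s}(t_s)\}$. Thus $Z_s$ has conditional mean $\tanh[\{f_{j_s}(t_s)-f_{i_s}(t_s)\}/2]$.

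We consider three classes of schedules.

- A *sequential* schedule (seq) chooses each pair from the earlier outcomes and an independent random seed.
- A *preassigned* schedule (pre) uses only the seed.
- A *balanced* schedule (bal) is a sequential schedule under which, for every $f$, each item takes part in at most $\kappa N$ comparisons in expectation. Here $N=T/n$ and $\kappa\ge2$ is fixed.

Fix $\beta>1$, $\gamma\in(0,1]$, $L\ge2$ and $A\ge4$, and let $q=\lceil\beta\rceil$.

**Assumption (A)**

(A1). The derivatives of each $f_j$ of orders $0,\ldots,q-1$ are bounded by $L$ in absolute value, and $|f_j^{(q-1)}(t)-f_j^{(q-1)}(t')|\le L|t-t'|^{\beta-q+1}$.

(A2). $\#\{j\in[n]:|f_j(t)|\le x\}\le A(1+nx^\gamma)$ for all $t\in[0,1]$ and $x>0$.

Let $\mathcal H$ be the class defined by (A1), and let $\mathcal H_\gamma$ be its subclass satisfying (A2). The smoothness assumption of Lu et al. (in press) corresponds to $\beta=3$. Assumption (A2) is a margin condition in the sense of Mammen and Tsybakov (1999). It holds with $\gamma=1$ for evenly spread scores, and smaller $\gamma$ allows tighter clusters. Some such condition is needed to bound the width, since a valid band must contain every rank when all items are tied.

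A band $[R_l(t),R_u(t)]$ *covers* if $R_l(t)\le\underline r(t)$ and $\bar r(t)\le R_u(t)$ for all $t\in[0,1]$. Its *width* is $\sup_t\{R_u(t)-R_l(t)+1\}$. Fix $\alpha\in(0,1/4]$. For $\mathcal S\in\{\mathrm{bal},\mathrm{pre},\mathrm{seq}\}$, the minimax width $W_{\mathcal S}$ is the infimum of those $w$ for which some schedule in $\mathcal S$ and some band satisfy
$$
\inf_{f\in\mathcal H}P_f(\text{the band covers})\ge1-\alpha,\qquad \inf_{f\in\mathcal H_\gamma}P_f(\text{width}\le w)\ge1-\alpha .
$$
In particular, coverage may not rely on (A2).

To state the rates, put $T_{\rm bal}=N$, $T_{\rm pre}=T_{\rm seq}=T$, and
$$
\nu_{\rm bal}=2+\frac1\beta,\qquad \nu_{\rm pre}=2+\gamma+\frac1\beta,\qquad \nu_{\rm seq}=2+\gamma+\frac{1-\gamma}{\beta},
$$
$$
\rho_{\mathcal S}=1+n\Big(\frac{\log T_{\mathcal S}}{T_{\mathcal S}}\Big)^{\gamma/\nu_{\mathcal S}} .
$$
Positive constants $c,C,C_1,\ldots$ depend only on $\alpha,\beta,\gamma,\kappa,L$ and $A$. Unnumbered constants may change from line to line.

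## 3. Confidence Bands of Rank

### 3.1 Local Estimation

Given a class $\mathcal S$, let $\varepsilon=2^{-J}$ be the smallest number of this form satisfying
$$
\varepsilon\ge C_3(\log T_{\mathcal S}/T_{\mathcal S})^{1/\nu_{\mathcal S}},\quad\text{and put}\quad h=(\varepsilon/C_1)^{1/\beta}. \tag{3.1}
$$
The constant $C_1$ comes from Lemma 1 below, and $C_3$ is large. We take $T_{\mathcal S}$ large, so that $h$ is small and $hT_{\mathcal S}$ is large.

Cut the $T$ steps into consecutive *blocks* of between $hT/4$ and $hT$ steps. The block $\{s_0+1,\ldots,s_1\}$ is identified with the time interval $[s_0/T,s_1/T]$. Cut each block into $2q$ consecutive *parts* of at least $hT/(16q)$ steps.

We use two estimators of a mean function within a block. The first is the *plain average* of the observations. The second uses $qb$ observations, $b$ in each of the parts $2,4,\ldots,2q$. For each $i\in[b]$, interpolate the $i$th observations of these $q$ parts by a polynomial of degree at most $q-1$. The mean of the $b$ polynomials is the *interpolation average*.

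**Lemma 1.** *Let $f\in\mathcal H$, and let $\varphi$ be an average of functions of the form $\tanh\{(f_j-f_l)/2\}$. Suppose that $k$ independent $\pm1$ variables are observed at fixed steps of a block, the one at step $s$ having mean $\varphi(t_s)$. There is $C_1=C_1(\beta,L)\ge1$ such that, for every time $\tau$ in the block,*
$$
P(|\hat\varphi(\tau)-\varphi(\tau)|>x)\le2\exp(-kx^2/C_1).
$$
*This holds for the plain average if $x\ge C_1h$, and for the interpolation average if $x\ge C_1h^\beta$.*

### 3.2 A Balanced Schedule

In one *round*, each item $j=0,\ldots,n$ in turn challenges an opponent drawn uniformly from the other $n$ items. Play $b=\lfloor hT/\{16q(n+1)\}\rfloor$ rounds in each even part of each block. An item plays twice per round in expectation, so the schedule is balanced.

The outcome for challenger $j$ has mean
$$
\varphi_j(t)=\frac1n\sum_{l=0}^n\tanh\frac{f_j(t)-f_l(t)}2 ,
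$$
which is its Borda score. Let $\hat\varphi_j$ be the interpolation average. For each $t$, let $\tau$ be a nearest multiple of $1/\lceil N\rceil$, and set
$$
\begin{aligned}
R_l(t)&=1+\#\{j\in[n]:\hat\varphi_j(\tau)-\hat\varphi_0(\tau)>3\varepsilon\}-n\varepsilon,\\
R_u(t)&=1+\#\{j\in[n]:\hat\varphi_j(\tau)-\hat\varphi_0(\tau)\ge-3\varepsilon\}+n\varepsilon .
\end{aligned}\tag{3.2}
$$
The allowance $n\varepsilon$ tolerates a few badly estimated opponents. For this reason no factor $\log n$ enters the width.

### 3.3 Multilevel Schedules

A rank is a count, so it can be estimated without locating every opponent. We compare the target briefly with many sampled opponents, and more precisely with successive subsamples of them.

The levels are $\ell=0,\ldots,J$, with resolutions $x_\ell=2^{-\ell}$. Levels $1,\ldots,J_0$ are used for screening. We take
$$
J_0=0\ \ \text{(preassigned)},\qquad J_0=\max\{\ell:x_\ell\ge C_1h\}\ \ \text{(sequential)}.
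$$
Put $y_\ell=x_\ell/\varepsilon$, $z_\ell=x_{\min(\ell,J_0)}$, $\delta_\ell=y_\ell^{-2}/16$, $\lambda=2\log T$ and $\zeta=\gamma(1-1/\beta)/3$. For a large constant $C_2$, let
$$
m_\ell=\big\lceil C_2\lambda\,(z_\ell/\varepsilon)^\gamma\,y_\ell^{\gamma+2\zeta}\big\rceil,\qquad k_\ell=q\big\lceil C_1x_\ell^{-2}\log(2/\delta_\ell)\big\rceil. \tag{3.3}
$$

The following procedure starts afresh in each block. Level $0$ has one *entry* for each opponent, with weight $w_0=1/n$. These entries are *open* at all times and form the pool $\mathcal P_0$. For $\ell=1,\ldots,J$:

1. Create $m_\ell$ entries. Each draws a parent independently and uniformly from $\mathcal P_{\ell-1}$, inherits its opponent, and has weight $w_\ell=w_{\ell-1}|\mathcal P_{\ell-1}|/m_\ell$.

2. For each entry, compare its opponent $j$ with the target $k_\ell$ times. Use these outcomes to estimate $d_j=\tanh(f_j/2)$. If $\ell\le J_0$, use steps of part $1$ and the plain average. If $\ell>J_0$, use the even parts and the interpolation average.

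3. Call an entry *active* at time $\tau$ if its parent is open at $\tau$. An active entry is *positive* if its estimate at $\tau$ exceeds $2x_\ell$, *negative* if the estimate is below $-2x_\ell$, and *open* otherwise.

4. If $\ell\le J_0$, these labels do not depend on $\tau$, and $\mathcal P_\ell$ consists of the open entries of level $\ell$. If $\ell>J_0$, then $\mathcal P_\ell$ consists of all entries of level $\ell$.

If a pool is empty, the later levels have no entries and have weight zero.

Steps are reserved in advance for each level and entry number, with the screening levels in increasing order. We show in Section S2 that each part is long enough. The entries of levels above $J_0$ do not depend on outcomes after part $1$, so they can all be drawn when that part ends. The procedure therefore never uses a future outcome to choose a pair. When $J_0=0$, it uses no outcomes for this purpose.

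Let $\hat F(\tau)$ be the total weight of the positive entries of all levels. Let $U_\ell(\tau)$ be the total weight of the open entries of level $\ell$. Suppressing $\tau$, define the observable quantities
$$
e_\ell=\sqrt{2\lambda w_\ell U_{\ell-1}}+\lambda w_\ell,\qquad D=U_J+\sum_{\ell=1}^J(2e_\ell+\delta_\ell U_{\ell-1}).
$$
For $t\in(t_s-1/T,t_s]$, and for $t=0$ with $s=1$, use the block containing step $s$ to set
$$
[R_l(t),R_u(t)]=\big[\,1+n\hat F(t_s)-nD(t_s),\ 1+n\hat F(t_s)+nD(t_s)\,\big]. \tag{3.4}
$$

**Theorem 1.** *Let $\mathcal S\in\{\mathrm{bal},\mathrm{pre},\mathrm{seq}\}$ and $T_{\mathcal S}\ge C$. Use the band (3.2) for $\mathrm{bal}$ and the band (3.4) otherwise. For every $f\in\mathcal H$ there is an event of probability at least $1-\alpha$ on which the band covers. If $f\in\mathcal H_\gamma$, then on the same event its width is at most $C\rho_{\mathcal S}$.*

**Remark 1.** The exponents have a simple interpretation. Following one opponent at resolution $\varepsilon$ takes about $\varepsilon^{-2}/h$ comparisons per unit time. Up to logarithms, the three schedules follow $n$, $\varepsilon^{-\gamma}$ and $(h/\varepsilon)^\gamma$ opponents at this resolution. Screening stops at resolution $h$ because an opponent at that distance can reach the target within one block.

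## 4. Limits of Dynamic Rank Inference

### 4.1 Lower Bounds for Confidence Bands

None of the three widths can be reduced by more than a constant factor.

**Theorem 2.** *Let $\mathcal S\in\{\mathrm{bal},\mathrm{pre},\mathrm{seq}\}$ and $T_{\mathcal S}\ge C$. Suppose that a schedule in $\mathcal S$ and a band satisfy*
$$
P_f(\text{the band covers and has width at most }w)\ge1/2 \tag{4.1}
$$
*for every $f\in\mathcal H_\gamma$. Then $w\ge c\rho_{\mathcal S}$. Consequently, for all $n\ge1$,*
$$
c\rho_{\mathcal S}\le W_{\mathcal S}\le C\rho_{\mathcal S}.
$$

**Remark 2.** The proof for balanced schedules uses only the expected number of comparisons involving the target. It places no condition on their times. It therefore applies to the Erdős-Rényi design of Lu et al. (in press), with $N$ equal to that expected number. Up to logarithms, their band resolves log-score differences of order $(Nh)^{-1/2}$, where $h$ is their bandwidth. On dense graphs, their conditions allow this to approach $N^{-2/5}$ in exponent. For $\gamma=1$, Theorem 2 shows that $2/5$ is the best exponent with two derivatives, and that three derivatives raise it only to $3/7$. Any further gain in rate over this class needs a different schedule.

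**Remark 3.** Condition (4.1) involves only $\mathcal H_\gamma$. The lower bound is thus not caused by requiring coverage under heavy ties.

For $\gamma=1$, the sequential exponent is $1/3$ for every $\beta>1$. The next result shows that a parametric model for the scores does not improve it.

**Theorem 3.** *Let $T\ge C$. Suppose that a sequential schedule and a band satisfy (4.1) for every $f\in\mathcal H_\gamma$ whose coordinates are all affine in $t$. Then*
$$
w\ge c\{1+n(\log T/T)^{\gamma/(2+\gamma)}\}.
$$

**Remark 4.** For $\gamma=1$, Theorem 1 matches this bound up to a constant. For general $\gamma$, these affine functions satisfy (A1) for every $\beta$, and $\nu_{\rm pre}\to2+\gamma$ as $\beta\to\infty$. Preassigned schedules therefore come arbitrarily close to the exponent $\gamma/(2+\gamma)$, so sequential scheduling does not improve the exponent for affine log-scores. The difficulty comes from overtaking. About $\varepsilon^{-\gamma}$ groups, each of about $n\varepsilon^\gamma$ opponents, can pass the target, and each passage must be timed separately.

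The gain over balanced schedules depends on having a designated target. It disappears when every rank is wanted.

**Proposition 1.** *Let $\gamma=1$ and $N\ge C$. Consider the scores that satisfy (A1) and (A2) with each item as the target. Suppose that a sequential schedule yields one band for each item. If, for all such scores, all the bands cover and have width at most $w$ with probability at least $1/2$, then $w\ge c\rho_{\rm bal}$.*

### 4.2 Top-$K$ Test

We now consider the top-$K$ test of Lu et al. (in press), measuring the separation in rank positions:
$$
H_0:\ f\in\mathcal H,\ \ \bar r(t)>K\text{ for some }t;\qquad H_1:\ f\in\mathcal H_\gamma,\ \ \bar r(t)\le K-\Delta\text{ for all }t .
$$

**Theorem 4.** *Let $\mathcal S\in\{\mathrm{bal},\mathrm{pre},\mathrm{seq}\}$ and $T_{\mathcal S}\ge C$.*

*(i) If $\Delta\ge C\rho_{\mathcal S}$, use the band of Theorem 1 and reject $H_0$ when $\sup_tR_u(t)\le K$. Both error probabilities are then at most $\alpha$.*

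*(ii) If $n/4\le K\le3n/4$ and $1\le\Delta\le cnT_{\mathcal S}^{-\gamma/\nu_{\mathcal S}}$, then for every schedule in $\mathcal S$ and every test, the two worst-case error probabilities sum to at least $3/4$.*

## 5. Conclusion

Under smoothness and margin conditions, we have found the minimax width of a confidence band for one dynamic rank in three classes of schedules, including the logarithmic factors. With balanced comparisons, the width is governed by the accuracy of a single score function. When the opponents are numerous, multilevel schedules are better by a power of the sample size, and their limit is set by the need to time overtakings.

The schedules use $\beta$, $L$ and $\gamma$, although a wrong value of $\gamma$ does not affect coverage. We have not optimized the constants. Sharp constants, several targets, and the logarithmic gap in Theorem 4 remain open.

## Supplementary Materials

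### S1. Proof of Lemma 1

By the chain rule, $\varphi$ satisfies the bounds in (A1) with a constant $L'=L'(\beta,L)$. In particular, it is $L'$-Lipschitz. The plain average thus has bias at most $L'h$, and its coefficients are $1/k$.

For the interpolation average, the nodes of each polynomial are at least $h/(16q)$ apart, and the block has length at most $h$. The Lagrange basis polynomials are therefore bounded on the block by $\Gamma=(16q)^{q-1}$. Interpolation reproduces the Taylor polynomial of $\varphi$ at $\tau$ of degree $q-1$, whose remainder is at most $L'h^\beta$. Hence the bias is at most $q\Gamma L'h^\beta$, and the coefficients are at most $q\Gamma/k$ in absolute value.

For large $C_1$, the bias is at most $x/2$ in both cases. Hoeffding's inequality finishes the proof. ∎

### S2. Proof of Theorem 1

**The balanced schedule.** We have $qb\ge hN/64$ and $\varepsilon=C_1h^\beta$. By Lemma 1 and (3.1), for large $C_3$,
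$$
P(|\hat\varphi_j(\tau)-\varphi_j(\tau)|>\varepsilon)\le2\exp\{-hN\varepsilon^2/(64C_1)\}\le N^{-3}.
$$
There are at most $N+2$ grid points, and $\varepsilon\ge N^{-1/2}$. By Markov's inequality and a union bound, the following holds with probability at least $1-CN^{-3/2}\ge1-\alpha$. At every grid point, the error is at most $\varepsilon$ for item $0$ and for all but at most $n\varepsilon$ opponents. Since $2L'/N\le\varepsilon$, each of these opponents satisfies
$$
|\hat\varphi_j(\tau)-\hat\varphi_0(\tau)-\{\varphi_j(t)-\varphi_0(t)\}|\le3\varepsilon .
$$

The map $u\mapsto n^{-1}\sum_{l=0}^n\tanh\{(u-f_l(t))/2\}$ has derivative at least $1/(2\cosh^2L)$ on $[-L,L]$. So $\varphi_j-\varphi_0$ has the sign of $f_j$, and $|f_j|\le C|\varphi_j-\varphi_0|$. It follows that (3.2) covers. Under (A2), its width is at most
$$
1+3n\varepsilon+\sup_t\#\{j\in[n]:|\varphi_j(t)-\varphi_0(t)|\le6\varepsilon\}\le C(1+n\varepsilon^\gamma)\le C\rho_{\rm bal}.
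$$

**The multilevel schedules.** The constant $C_2$ is fixed in Step 4 and depends only on $\zeta$. The constant $C_3$ is chosen after it.

*Step 1: the comparisons fit into a block.* By (3.3),
$$
m_\ell k_\ell\le C\lambda\varepsilon^{-2}(z_\ell/\varepsilon)^\gamma\,y_\ell^{\gamma+2\zeta-2}\log(2y_\ell).
$$
The $y_\ell$ are distinct powers of two in $[1,1/\varepsilon]$, and $\gamma+2\zeta\le5/3$. The levels above $J_0$ thus use at most $C\lambda\varepsilon^{-2}(x_{J_0}/\varepsilon)^\gamma$ steps in total. Here $x_{J_0}=1$ for the preassigned schedule, and $x_{J_0}<2C_1h$ for the sequential one.

For $\ell\le J_0$, we have $z_\ell/\varepsilon=y_\ell$. Since $\gamma\le1$, this gives $m_\ell k_\ell\le C\lambda\varepsilon^{-2}y_\ell^{3\zeta}$. The screening levels therefore use at most $C\lambda\varepsilon^{-2-3\zeta}\le C\lambda\varepsilon^{-2}(h/\varepsilon)^\gamma$ steps.

In both cases, $\sum_\ell m_\ell k_\ell\le Ch\varepsilon^{-\nu_{\mathcal S}}\log T$, with $C$ independent of $C_3$. By (3.1), this is at most $hT/(16q)$ for large $C_3$.

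*Step 2: concentration.* Fix $\tau=t_s$ and consider its block. For $G\subset[n]$, let $V_\ell(G)$ and $U_\ell(G)$ be the total weights of the active and of the open entries of level $\ell$ whose opponents lie in $G$. Then $U_0(G)=|G|/n$, and $U_\ell(G)\le V_\ell(G)$ for $\ell\ge1$. Call an active entry of level $\ell$ *bad* if its estimation error at $\tau$ exceeds $x_\ell$. Let $B_\ell$ be the total weight of these entries.

Generate the outcome of each step from its own independent uniform variable, and condition on the entries and outcomes of the levels below $\ell$. Each entry of level $\ell$ has its own reserved steps. These entries, with their outcomes, are therefore conditionally independent.

It follows that $V_\ell(G)/w_\ell$ is binomial with mean $U_{\ell-1}(G)/w_\ell$. Likewise, $B_\ell/w_\ell$ is a sum of independent indicators. Its mean is at most $\delta_\ell U_{\ell-1}/w_\ell$, by Lemma 1 applied given the parent. The lemma applies because $x_\ell\ge C_1h$ for $1\le\ell\le J_0$, and $x_\ell\ge\varepsilon=C_1h^\beta$ for all $\ell$.

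By Bernstein's inequality, a sum of independent indicators with mean at most $\mu$ deviates from its mean by more than $\sqrt{2\lambda\mu}+\lambda$ with probability at most $2e^{-\lambda}$. Hence each of the inequalities
$$
|V_\ell(G)-U_{\ell-1}(G)|\le e_\ell,\qquad B_\ell\le\delta_\ell U_{\ell-1}+e_\ell \tag{S1}
$$
fails with probability at most $2T^{-2}$. Both are trivial if the pool is empty.

We apply this to all $\tau=t_s$, all $\ell\in[J]$, and the $J+2$ nonrandom sets
$$
G^-=\{j:d_j(\tau)>\varepsilon\},\quad G^+=\{j:d_j(\tau)\ge-\varepsilon\},\quad G_k=\{j:|d_j(\tau)|\le3x_k\},\ k\in[J].
$$
As $J\le\log_2T$, the total failure probability is at most $2J(J+3)/T\le\alpha$. From now on, we assume that all these inequalities hold.

*Step 3: coverage.* A positive entry that is not bad has $d_j(\tau)>\varepsilon$. A negative entry that is not bad has $d_j(\tau)<-\varepsilon$. So for $G=G^-$ and for $G=G^+$, the weight of the positive entries of level $\ell$ differs from $V_\ell(G)-U_\ell(G)$ by at most $B_\ell$. By (S1), it differs from $U_{\ell-1}(G)-U_\ell(G)$ by at most $2e_\ell+\delta_\ell U_{\ell-1}$. Summing over $\ell$ gives
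$$
\big|\hat F(\tau)-|G^\pm|/n\big|\le D(\tau).
$$
If $|t-\tau|\le1/T$, then $|d_j(t)-d_j(\tau)|\le L'/T\le\varepsilon$. Therefore $1+|G^-|\le\underline r(t)\le\bar r(t)\le1+|G^+|$, and (3.4) covers.

*Step 4: width.* Put $\eta=\varepsilon^\gamma$ and
$$
\Lambda=\max\Big\{1,\ \max_{k\in[J]}\frac{|G_k|}{nx_k^\gamma}\Big\}.
$$
We prove by induction on $\ell$ that
$$
U_\ell\le4\Lambda x_\ell^\gamma,\qquad \sum_{k=1}^{\ell}e_k\le\Lambda\eta. \tag{S2}
$$
This is clear for $\ell=0$. Suppose that it holds below $\ell$, and let $1\le k\le\ell$. The definition of the pools gives $w_km_k=U_{\min(k-1,J_0)}\le8\Lambda z_k^\gamma$. Hence
$$
\lambda w_k\le8C_2^{-1}\Lambda\eta\,y_k^{-\gamma-2\zeta},\qquad U_{k-1}\le8\Lambda\eta\,y_k^\gamma ,
$$
and so
$$
e_k\le8\big(\sqrt{2/C_2}+1/C_2\big)\Lambda\eta\,y_k^{-\zeta}.
$$
Since $\sum_ky_k^{-\zeta}\le(1-2^{-\zeta})^{-1}$, a large $C_2$ gives the second inequality in (S2).

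An open entry of level $\ell$ is either bad or has its opponent in $G_\ell$. Iterating (S1) and using $U_k(G_\ell)\le V_k(G_\ell)$, we obtain
$$
U_\ell\le V_\ell(G_\ell)+B_\ell\le\frac{|G_\ell|}n+\sum_{k=1}^\ell e_k+\frac{U_{\ell-1}}{16}+e_\ell\le\frac32\Lambda x_\ell^\gamma+2\Lambda\eta\le4\Lambda x_\ell^\gamma .
$$
This proves (S2). It follows that
$$
D\le4\Lambda\eta+2\Lambda\eta+\tfrac12\Lambda\eta\sum_{\ell=1}^J y_\ell^{\gamma-2}\le7\Lambda\eta .
$$
Finally, $|f_j|\le C|d_j|$, so (A2) gives $\Lambda\le C\{1+1/(n\eta)\}$ at every $\tau$. The width is thus at most $C(1+n\eta)\le C\rho_{\mathcal S}$. ∎

### S3. Two Lemmas for the Lower Bounds

The second derivative of $\log(1+e^u)$ is at most $1/4$. For any schedule, the chain rule for the Kullback-Leibler divergence therefore gives
$$
\mathrm{KL}(P_f\|P_{\tilde f})\le\frac18E_f\sum_s\big\{(f_{j_s}-f_{i_s})(t_s)-(\tilde f_{j_s}-\tilde f_{i_s})(t_s)\big\}^2. \tag{S3}
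$$
Here $P_f$ is the joint law of the seed and the outcomes, and the sum is over the steps at which a comparison is made.

For $\omega\in\{0,1\}^M$, let $\omega^k$ be $\omega$ with coordinate $k$ flipped. The next lemma is a change-of-measure argument of the kind used in bandit problems; see Kaufmann et al. (2016). It retains the logarithmic factor under sequential sampling.

**Lemma S1.** *Suppose that $M^{-1}\sum_k\mathrm{KL}(P_\omega\|P_{\omega^k})\le\mathcal K$ for all $\omega$. If some estimator satisfies $P_\omega(\hat\omega=\omega)\ge1/2$ for all $\omega$, then $\mathcal K\ge\frac12\log(M/4)$.*

*Proof.* Data processing for the event $\{\hat\omega=\omega\}$ gives
$$
\mathrm{KL}(P_\omega\|P_{\omega^k})\ge-\tfrac12\log P_{\omega^k}(\hat\omega=\omega)-\log2 .
$$
By Jensen's inequality, $\sum_kP_{\omega^k}(\hat\omega=\omega)\ge(M/4)e^{-2\mathcal K}$. The average of the left side over $\omega$ equals the average of $\sum_kP_\omega(\hat\omega=\omega^k)$, which is at most one. ∎

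**Lemma S2.** *There are constants $c_0\le1/48$ and $\varepsilon_0<1$ with the following property. Fix a schedule in $\mathcal S$, a number $\varepsilon\in[1/T_{\mathcal S},\varepsilon_0]$ with $g=\lfloor c_0n\varepsilon^\gamma\rfloor\ge1$, and an integer $r_0\in[n/8,7n/8]$. Then there exist $M$ with $\log(M/4)\ge c\log(1/\varepsilon)$, times $\tau_1,\ldots,\tau_M$, and $f^\omega\in\mathcal H_\gamma$ for $\omega\in\{0,1\}^M$, such that:*

*(a) under $f^\omega$, $\underline r(\tau_k)=\bar r(\tau_k)=r_0+g\omega_k$ for all $k$;*

*(b) under $f^0$, $\bar r(t)\le r_0$ for all $t$;*

*(c) the laws $P_\omega=P_{f^\omega}$ satisfy $M^{-1}\sum_k\mathrm{KL}(P_\omega\|P_{\omega^k})\le CT_{\mathcal S}\,\varepsilon^{\nu_{\mathcal S}}$ for all $\omega$.*

*For sequential schedules, the same holds with affine $f^\omega$ if $\nu_{\mathcal S}$ is replaced by $2+\gamma$.*

*Proof.* Fix an infinitely differentiable $\psi:\mathbb R\to[0,1]$ that equals one on $[0,1]$ and has support in $(-1,2)$. In this proof, $h=\varepsilon^{1/\beta}$. A sum of bumps $\varepsilon\psi((t-a)/h)$, with centers $a$ at least $4h$ apart, satisfies the bounds in (A1) with a constant depending only on $\beta$. We can therefore fix $\sigma=\sigma(\beta)\in(0,1]$ so small that all functions below satisfy (A1). Set $c_0=\sigma/48$. Since $g\ge1$, we have $n\ge48$.

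Assumption (A2) is automatic for $x\ge1$. When checking it, we take $x<1$ and write $\xi=x/\sigma$.

**Balanced schedules.** Let $M=\lfloor1/(4h)\rfloor$, $\tau_k=4h(k-1)$ and
$$
\Psi_\omega(t)=2\sigma\varepsilon\sum_{k=1}^M\omega_k\psi\{(t-\tau_k)/h\}.
$$
Put $f_l^\omega=\Psi_\omega-\sigma\varepsilon l/g$ for $l\in[g]$. Of the other opponents, $r_0-1$ have $f^\omega_j=\Psi_\omega+3/2$ and the rest have $f_j^\omega=\Psi_\omega-3/2$. For small $\varepsilon_0$, we have $0\le\Psi_\omega\le1/2$, and (a) and (b) follow.

Only the first $g$ opponents can have $|f_j^\omega(t)|<1$. Their values form an arithmetic progression with step $\sigma\varepsilon/g$. The count in (A2) is thus at most
$$
\min(g,\,1+2g\xi/\varepsilon)\le1+2g(\xi/\varepsilon)^\gamma\le1+nx^\gamma .
$$

Flipping $\omega_k$ affects only comparisons that involve the target during $(\tau_k-h,\tau_k+2h)$. It changes their log odds by at most $2\varepsilon$. These intervals are disjoint. By (S3), the average in (c) is at most $\kappa N\varepsilon^2/(2M)\le CN\varepsilon^{2+1/\beta}$.

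**Sequential schedules.** We arrange groups of opponents that pass the target during short episodes. Let
$$
M_1=\lfloor(4h)^{-\gamma}\rfloor,\qquad M_2=\lfloor\{h/(8\varepsilon)\}^{\gamma}\rfloor,\qquad M=M_1M_2 .
$$
Because $\beta>1$, a small $\varepsilon_0$ ensures $8\varepsilon\le h\le1/4$. Then $\varepsilon^{-\gamma}/128\le M\le\varepsilon^{-\gamma}$.

Index the coordinates of $\omega$ by $k=(u,i)$, with $0\le u<M_1$ and $0\le i<M_2$. Define
$$
a_u=4hu^{1/\gamma},\qquad v_k=a_u+8\varepsilon i^{1/\gamma},\qquad I_u=(a_u-h,a_u+2h).
$$
Since $(i+1)^{1/\gamma}\ge i^{1/\gamma}+1$, the episodes $I_u$ are disjoint and the $v_k$ are at least $8\varepsilon$ apart. For the same reason, $[v_k,v_k+8\varepsilon]\subset[a_u,a_u+h]\subset[0,1]$.

Group $k=(u,i)$ has $g$ rising and $g$ falling opponents. For $l\in[g]$, their functions are
$$
\begin{aligned}
\text{rising:}\quad&\sigma\big[t-v_k-4\varepsilon-\varepsilon l/g+4\varepsilon\,\omega_k\,\psi\{(t-a_u)/h\}\big],\\
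\text{falling:}\quad&\sigma\big[v_k+2\varepsilon+\varepsilon l/g-t\big].
\end{aligned}
$$
The groups contain $2Mg\le n/24$ opponents. Of the others, $r_0-1-Mg$ have $f_j\equiv2$ and the rest have $f_j\equiv-2$.

*Ranks.* Outside $[v_k,v_k+5\varepsilon]$, exactly $g$ members of group $k$ are above the target and none is tied with it. At $\tau_k=v_k+2\varepsilon$, all its falling members are above the target. Its rising members are then all above if $\omega_k=1$, and all below if $\omega_k=0$. This proves (a).

If $\omega_k=0$, the rising members are below the target for $t\le v_k+4\varepsilon$, and the falling members are below it for $t>v_k+3\varepsilon$. This proves (b).

*Margin condition.* We first show that
$$
\text{an interval of length }p\ge\varepsilon\text{ contains at most }2(p/\varepsilon)^\gamma\text{ of the }v_k. \tag{S4}
$$
By subadditivity of $x\mapsto x^\gamma$, an interval of length $z$ contains at most $1+z^\gamma$ numbers of the form $i^{1/\gamma}$. If $p\le h$, the interval meets at most one of the sets $[a_u,a_u+h]$, so it contains at most $1+\{p/(8\varepsilon)\}^\gamma$ of the $v_k$. If $p>h$, it meets at most $1+\{(p+h)/(4h)\}^\gamma\le2(p/h)^\gamma$ of these sets, and each contains $M_2\le(h/\varepsilon)^\gamma$ of the $v_k$. This proves (S4).

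A member of group $k$ can satisfy $|f_j(t)|\le x$ only if $-\xi\le t-v_k\le5\varepsilon+\xi$. If $\xi\ge\varepsilon$, then (S4) bounds the count in (A2) by
$$
4g(7\xi/\varepsilon)^\gamma\le28c_0n\xi^\gamma\le nx^\gamma .
$$
If $\xi<\varepsilon$, at most one group contributes. Its values form two arithmetic progressions with step $\sigma\varepsilon/g$. The count is then at most $2+4g\xi/\varepsilon\le2+4g(\xi/\varepsilon)^\gamma\le2+nx^\gamma$. Hence $f^\omega\in\mathcal H_\gamma$.

*Information.* For $k=(u,i)$, let $N_k$ be the number of comparisons during $I_u$ that involve a rising member of group $k$. Flipping $\omega_k$ affects only these comparisons, and changes their log odds by at most $4\varepsilon$. By (S3),
$$
\mathrm{KL}(P_\omega\|P_{\omega^k})\le2\varepsilon^2E_\omega N_k. \tag{S5}
$$
An episode contains at most $3hT+1\le4hT$ steps, and a comparison involves two items. So $\sum_kN_k\le8M_1hT$ for every schedule. The average in (c) is thus at most
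$$
16\varepsilon^2hT/M_2\le CT\varepsilon^{2+\gamma}h^{1-\gamma}=CT\varepsilon^{\nu_{\rm seq}} .
$$

**Preassigned schedules.** Use the same functions, but assign them to the $n$ opponents by a uniform random permutation, independent of the seed. An opponent scheduled during $I_u$ is a rising member of a group of episode $u$ with probability $M_2g/n\le M_2\varepsilon^\gamma$. Averaging over the permutation and the seed gives
$$
E\sum_kN_k\le8M_1hT\cdot M_2\varepsilon^\gamma .
$$
Fix a permutation for which this bound holds after averaging over the seed alone. The $N_k$ do not depend on the outcomes, so the same permutation works for all $\omega$. By (S5), the average in (c) is at most $16Th\varepsilon^{2+\gamma}=16T\varepsilon^{\nu_{\rm pre}}$.

**Affine functions.** In the construction for sequential schedules, take $h=1/4$, so that $M_1=1$. Replace $\psi$ by the constant $1$, and $I_0$ by $[0,1]$. All the functions are now affine and satisfy (A1). The checks of (a), (b) and (A2) are unchanged, since they used only that $0\le\psi\le1$ and that $\psi=1$ on $[0,1]$. As $\sum_kN_k\le2T$, (S5) bounds the average in (c) by $4\varepsilon^2T/M\le CT\varepsilon^{2+\gamma}$. ∎

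### S4. Proofs for Section 4

**Proof of Theorems 2 and 3.** For Theorem 2, write $\nu=\nu_{\mathcal S}$. For Theorem 3, take $\mathcal S=\mathrm{seq}$ and $\nu=2+\gamma$, and use the affine family. Let
$$
\varepsilon=c_1(\log T_{\mathcal S}/T_{\mathcal S})^{1/\nu},\qquad g=\lfloor c_0n\varepsilon^\gamma\rfloor .
$$
For large $T_{\mathcal S}$, we have $1/T_{\mathcal S}\le\varepsilon\le\min\{\varepsilon_0,T_{\mathcal S}^{-1/(2\nu)}\}$.

A covering band has width at least one, so $w\ge1$. Suppose that $w\le g$, and apply Lemma S2 with $r_0=\lceil n/2\rceil$. A band of width at most $g$ cannot contain both $r_0$ and $r_0+g$ at the same time. Set $\hat\omega_k=0$ if the band contains $r_0$ at $\tau_k$, and $\hat\omega_k=1$ otherwise. By (a) and (4.1), $P_\omega(\hat\omega=\omega)\ge1/2$ for all $\omega$. Lemma S1 and (c) now give
$$
Cc_1^\nu\log T_{\mathcal S}\ge\tfrac12\log(M/4)\ge c\log T_{\mathcal S},
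$$
where $c$ and $C$ do not depend on $c_1$. This is false for small $c_1$.

Hence $w\ge\max(1,g)\ge(1+c_0n\varepsilon^\gamma)/3$, which gives both lower bounds. Since $\alpha\le1/4$, the two requirements defining $W_{\mathcal S}$ imply (4.1). Together with Theorem 1, this proves the bounds on $W_{\mathcal S}$. ∎

**Proof of Proposition 1.** Let $\varepsilon=c_1(\log N/N)^{1/\nu_{\rm bal}}$. Take $h$, $\psi$, $\sigma$ and $\tau_k$ as in the balanced case of Lemma S2, decreasing $\sigma$ if necessary. Put $g'=\sigma\varepsilon n/2-1$. Again $w\ge1$, so it suffices to rule out $w\le g'$.

For odd $j\le n/2$, give item $j$ the log-score
$$
j/n+\sigma\varepsilon\sum_k\omega_{jk}\psi\{(t-\tau_k)/h\},\qquad\omega_{jk}\in\{0,1\}.
$$
Give every other item $j$ the log-score $j/n$. All differences satisfy (A1). At each time, the log-scores lie in two arithmetic progressions with step $1/n$, and each term is used at most once. At most $2(1+2nx)$ of them lie within distance $x$ of any point. So (A2) holds for every target.

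Consider an odd $j\le n/2$ at time $\tau_k$. If $\omega_{jk}=0$, all items $l>j$ are above item $j$, and its rank is at least $n-j+1$. If $\omega_{jk}=1$, item $j$ is above all $l<j$ and all even $l\in(j,j+\sigma\varepsilon n)$. Its rank is then at most $n-j+1-g'$. Covering bands of width at most $g'$ thus determine $\omega$.

There are $M\ge cn/h$ coordinates, and each comparison depends on at most two of them. By (S3), the average divergence is at most $CT\varepsilon^2/M\le Cc_1^{\nu_{\rm bal}}\log N$. Since $\log(M/4)\ge c\log N$, this contradicts Lemma S1 for small $c_1$. ∎

**Proof of Theorem 4.** (i) Work on the event of Theorem 1. Under $H_0$, we have $R_u(t)\ge\bar r(t)>K$ for some $t$, so the test does not reject. Under $H_1$, we have $R_u(t)\le\bar r(t)+C\rho_{\mathcal S}\le K$ for all $t$, so it rejects.

(ii) Let $\varepsilon=c_2T_{\mathcal S}^{-1/\nu_{\mathcal S}}$, with $c_2$ so small that the bound in Lemma S2(c) is at most $1/8$. If the constant $c$ in the statement is small, then $c_0n\varepsilon^\gamma\ge3\Delta$, and hence $g\ge\Delta+1$.

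Apply Lemma S2 with $r_0=K-g+1\in[n/8,7n/8]$. By (b), $f^0$ satisfies $H_1$. By (a), every $f^\omega$ with $\omega\ne0$ satisfies $H_0$. By (c), some $\omega$ with a single nonzero coordinate has $\mathrm{KL}(P_0\|P_\omega)\le1/8$. Pinsker's inequality bounds the total variation distance between these two laws by $1/4$. The two error probabilities therefore sum to at least $3/4$. ∎

## References

Alpay, F. and L. Sarioglu (2026). Comparison patrols on drifting orders: Certified rank maintenance, evolving planar maxima, and selection under drifting fitness. arXiv:2606.15022.

Anagnostopoulos, A., R. Kumar, M. Mahdian, and E. Upfal (2011). Sorting and selection on dynamic data. *Theoretical Computer Science 412*, 2564–2576.

Bong, H., W. Li, S. Shrotriya, and A. Rinaldo (2020). Nonparametric estimation in the dynamic Bradley-Terry model. In *International Conference on Artificial Intelligence and Statistics*, pp. 3317–3326.

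Bradley, R. A. and M. E. Terry (1952). Rank analysis of incomplete block designs: I. The method of paired comparisons. *Biometrika 39*, 324–345.

Broadie, M., Y. Du, and C. C. Moallemi (2011). Efficient risk estimation via nested sequential simulation. *Management Science 57*, 1172–1194.

Even-Dar, E., S. Mannor, and Y. Mansour (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research 7*, 1079–1105.

Fan, J., Z. Lou, W. Wang, and M. Yu (2024). Ranking inferences based on the top choice of multiway comparisons. *Journal of the American Statistical Association*, published online.

Giles, M. B. and A.-L. Haji-Ali (2019). Multilevel nested simulation for efficient risk estimation. *SIAM/ASA Journal on Uncertainty Quantification 7*, 497–525.

Gordy, M. B. and S. Juneja (2010). Nested simulation in portfolio risk measurement. *Management Science 56*, 1833–1848.

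Heckel, R., N. B. Shah, K. Ramchandran, and M. J. Wainwright (2019). Active ranking from pairwise comparisons and when parametric assumptions do not help. *Annals of Statistics 47*, 3099–3126.

Karlé, E. and H. Tyagi (2023). Dynamic ranking with the BTL model: A nearest neighbor based rank centrality method. *Journal of Machine Learning Research 24*(269), 1–57.

Kaufmann, E., O. Cappé, and A. Garivier (2016). On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research 17*, 1–42.

Kuang, Q. and Y. Xia (2026). Anytime-valid model evaluation with selective queries: Top-K identification and target qualification. arXiv:2611.37108.

Liu, Y., E. X. Fang, and J. Lu (2023). Lagrangian inference for ranking problems. *Operations Research 71*, 202–223.

Lu, N., J. Shi, X.-Y. Tian, and K. Song (in press). Tests on dynamic ranking. *Statistica Sinica*. doi:10.5705/ss.202024.0153.

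Mammen, E. and A. B. Tsybakov (1999). Smooth discrimination analysis. *Annals of Statistics 27*, 1808–1829.

Mogstad, M., J. P. Romano, A. M. Shaikh, and D. Wilhelm (2023). Inference for ranks with applications to mobility across neighbourhoods and academic achievement across countries. *Review of Economic Studies 91*, 476–518.

Nguyen, S. P. (2026). Where curvature matters in adaptive estimation of nested expectations. arXiv:2612.50848.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics 10*, 1040–1053.

Tian, X., J. Shi, X. Shen, and K. Song (2024). A spectral approach for the dynamic Bradley-Terry model. *Stat 13*, e722.

Wang, Y., T. Z. Baharav, Y. Han, J. Jiao, and D. Tse (2022). Beyond the best: Estimating distribution functionals in infinite-armed bandits. In *Advances in Neural Information Processing Systems 35*. arXiv:2211.01743.
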